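# Staggered Overrelaxation for Distributed Nash Equilibrium Seeking: Optimal Dependence on the Condition Number in Unconstrained Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much relaxation alone can accelerate Nash equilibrium seeking in unconstrained $N$-player games whose pseudo-gradient is Lipschitz and strongly monotone with condition number $\kappa$. Under partial-decision information, the standard distributed algorithm with its usual large consensus gain needs order $\kappa^2$ iterations per digit of accuracy on a fixed graph, for every relaxation sequence shared by the players. We construct periodic, player-dependent relaxation parameters that reduce this to order $\kappa$, globally and on every connected undirected graph, provided the gain is sufficiently large. The parameters are signed and large, but no variable or message is added. The order $\kappa$ is optimal among dimension-free bounds for span methods. Under full-decision information, random signed step sizes give ordinary gradient play the mean-square complexity $O(N\kappa\log(1/\varepsilon))$ in general-sum quadratic games. One fixed sequence gives a local asymptotic rate of the same order in smooth games.

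**Keywords:** Nash equilibrium; distributed algorithm; partial decision; overrelaxation; iteration complexity

## 1. Introduction

In a networked game, a player's cost may depend on decisions that it cannot observe. The usual remedy is to let each player estimate the whole decision profile and to combine a gradient step with a consensus step. Pavel [1] proved that this algorithm converges with fixed step sizes in strongly monotone games when the consensus gain is large.

Several ways of speeding it up have been studied. Proximal-point and extrapolated methods are developed in [2–4]. Under strong monotonicity of the game alone, their iteration bounds are at least quadratic in the condition number $\kappa$. Feng, Xu and Cao [5] seek a speed-up at almost no computational cost. Following [2,6], they keep the iteration of [1] and apply inertia or overrelaxation at every second step. They prove convergence and observe acceleration numerically. This leaves open whether a relaxation schedule can change the *order* of the complexity.

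In minimization, step sizes alone can do so [7,8]. Shugart and Altschuler [9] proved the same for two-player zero-sum games, using steps that differ between the players and are sometimes negative. Their analysis uses the convex–concave structure, and they explain why it does not extend to general monotone operators.

We answer the question for general-sum games with any number $N$ of players. Unless stated otherwise, actions are unconstrained and the pseudo-gradient is strongly monotone and Lipschitz.

1. **A shared schedule cannot change the order.** For $\kappa\ge8\sqrt N$ and the gains allowed in [1,5], every shared relaxation sequence needs $\Omega(\kappa^2N^{-1}\log(1/\varepsilon))$ iterations on some game. This covers both algorithms of [5] (Theorem 3).
2. **A staggered schedule can.** On any connected undirected graph, and with a sufficiently large gain, an explicit player-dependent schedule of period less than $5N$ converges by a factor $1-1/(144\kappa)$ per period. The result is deterministic, global and valid for nonlinear games (Theorem 1).
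3. **Ordinary gradient play can be accelerated too.** With full-decision information there are no estimates to exploit. Random step sizes still give the dimension-free mean-square bound $O(N\kappa\log(1/\varepsilon))$ in quadratic games, and a local asymptotic rate of this order in smooth games (Theorem 2).

Theorem 4 shows that no span method has a dimension-free bound of better order in $\kappa$. A second version of our schedule also matches this lower bound in its dependence on the graph, up to logarithms, on paths, cycles and grids. Corollary 1 treats constraints onto which the players can project, at the price of doubling the variables. We do not treat the privately known coupling constraints of [5].

With additional storage, nearly linear dependence on $\kappa$ is available by combining the extragradient method [10] with accelerated consensus [11]. The point here is that the iteration itself need not be changed. Our construction uses those two ideas, the stable ordering of Chebyshev steps [12,13], and the alternation of short and long steps in projective integration [14]. Its new ingredient is a triple of relaxations by which a player evaluates its gradient at a distant point, returns, and leaves the result in its small disagreement with its neighbors. For gradient play we start from the opposite steps of [9] and add a rare correction that makes the mean update factor exactly.

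Section 2 collects the tools, and Section 3 states the model. Section 4 presents the two algorithms and their analysis. Section 5 proves the lower bounds, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_P^2=\langle x,Px\rangle$. The symbols $\mathrm{col}$, $\otimes$ and $\mathbf 1$ denote stacking, the Kronecker product and the all-ones vector in $\mathbb R^N$. The projection onto a closed convex set $K$ is $P_K$.

## 2. Preliminary

### 2.1. Operator Theory

A map $F:\mathbb R^n\to\mathbb R^n$ is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. If it is also $\theta$-Lipschitz, then $0<\mu\le\theta$, it has a unique zero $x^*$, and for all $x$

$$\langle F(x),x-x^*\rangle\ge0,\qquad \langle F(x),x-x^*\rangle+\theta^{-1}\|F(x)\|^2\ge\mu\|x-x^*\|^2. \tag{1}$$

The classical extragradient estimate needs only (1).

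**Lemma 1.** *Let $F$ be $1$-Lipschitz with zero $x^*$, and let (1) hold with $0<\mu\le\theta=1$. Put $y=x-\frac12F(x)$. Then $\|x-\frac12F(y)-x^*\|\le(1-\mu/72)\|x-x^*\|$.*

**Proof.** Expanding the square gives

$$\|x-x^*\|^2-\|x-\tfrac12F(y)-x^*\|^2=\langle F(y),y-x^*\rangle+\tfrac14\|F(x)\|^2-\tfrac14\|F(y)-F(x)\|^2.$$

Since $\|F(y)-F(x)\|\le\frac12\|F(x)\|$, the last two terms sum to at least $\frac3{16}\|F(x)\|^2\ge\frac1{18}\|F(y)\|^2+\frac14\|x-y\|^2$. By (1), the right side is at least $\frac\mu{18}(\|y-x^*\|^2+\|x-y\|^2)\ge\frac\mu{36}\|x-x^*\|^2$. $\square$

### 2.2. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ vertices, with weights $w_{ij}=w_{ji}\ge 0$, degrees $d_i=\sum_jw_{ij}$ and diameter $D$. Its Laplacian $L$ has eigenvalues $0<s_2\le\dots\le s_N$, and $s_2/2\le d_i\le s_N$. Put $\nu=\max\{2,s_N/s_2\}$. Fix a partition of the vertices into $\chi\le N$ *color classes*, none of which contains an edge.

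We need a stable ordering of Chebyshev roots. The ordering goes back to [12]; see [13] for sharper estimates.

**Lemma 2.** *Let $q$ be the power of two in $[\sqrt\nu,2\sqrt\nu)$. There are $r_1,\dots,r_q\in[1,\nu]$ such that, for $s\in[1,\nu]$ and $1\le j_1\le j_2\le q$,*

$$\Big|\prod_{j=1}^q(1-s/r_j)\Big|\le\frac13,\qquad \Big|\prod_{j=j_1}^{j_2}(1-s/r_j)\Big|\le q^3.$$

**Proof.** Let $T_m$ be the Chebyshev polynomials, let $u(s)=(\nu+1-2s)/(\nu-1)$, and set

$$p_{m,\phi}(s)=\frac{T_m(u(s))-\cos\phi}{T_m(u(0))-\cos\phi},\qquad 0<\phi<\pi.$$

Then $p_{2m,\phi}=p_{m,\phi/2}\,p_{m,\pi-\phi/2}$. Call these factors the left and right child. Starting from $p_{q,\pi/2}$ gives a binary tree. Its leaves, read from left to right, define the factors $1-s/r_j$. The first bound follows from $T_q(u(0))\ge\cosh(2q/\sqrt\nu)>3$.

On $[1,\nu]$ we have $|p_{m,\phi}|\le\max\{1,\cot^2(\phi/2)\}$. A node reached by a run of $t\ge0$ left moves from the root or from a right child has $\phi\ge\pi/2^{t+1}$, so it is bounded by $8^t$.

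Split the leaves $j_1,\dots,j_2$ into maximal subtrees. Those rooted at left children branch off the path to leaf $j_2+1$ at its right turns. Their runs therefore occupy disjoint levels of the tree. The product of all the bounds is at most $8^{\log_2q}=q^3$. $\square$

## 3. Game Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n=\sum_in_i$ and $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))$. Let $E_i$ be the orthogonal projector of $\mathbb R^n$ onto the coordinates of player $i$. We call the game *quadratic* if $F$ is affine.

**Assumption 1.** *Each $J_i$ is differentiable in $x_i$, and $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz. We write $\kappa=\theta/\mu$.*

The zero $x^*$ of $F$ is then the unique Nash equilibrium.

**Assumption 2.** *The communication graph $\mathcal G$ is undirected and connected.*

Under *partial-decision information*, player $i$ stores one vector $\mathbf x_i\in\mathbb R^n$, consisting of its decision and its estimates of the others. Put $\mathbf x=\mathrm{col}(\mathbf x_i)$, $\mathbf x^*=\mathbf 1\otimes x^*$ and $\mathbf L=L\otimes I_n$. For a consensus gain $c>0$, define

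$$\mathbf F(\mathbf x)=\mathrm{col}(E_iF(\mathbf x_i)),\qquad G(\mathbf x)=\mathbf F(\mathbf x)+c\mathbf L\mathbf x.$$

The map $\mathbf F$ is $\theta$-Lipschitz. Without constraints, the step of [1] is $\mathbf x_i\mapsto\mathbf x_i-\tau_iG_i(\mathbf x)$ with fixed $\tau_i>0$. Relaxing it by a real parameter $\eta_{i,k}$ gives

$$\mathbf x_{i,k+1}=\mathbf x_{i,k}-\alpha_{i,k}G_i(\mathbf x_k),\qquad \alpha_{i,k}=\eta_{i,k}\tau_i. \tag{2}$$

A schedule is *shared* if $\eta_{i,k}$ does not depend on $i$. The overrelaxed algorithm of [5] uses the shared schedule $1,\eta,1,\eta,\dots$. The even iterates of its inertial algorithm are those of the shared schedule $1+\rho,1,1+\rho,1,\dots$. With both of its Lipschitz constants equal to $\theta$, the gain condition of [5] reads $\hat c>\kappa+1$, where

$$\hat c:=cs_2/\theta.$$

Under *full-decision information*, player $i$ stores only $x_i$, and relaxed gradient play is

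$$x_{i,k+1}=x_{i,k}-\alpha_{i,k}\nabla_{x_i}J_i(x_k). \tag{3}$$

Replacing $(F,L,c,\alpha)$ by $(F/\theta,L/s_2,\hat c,\theta\alpha)$ does not change the iterates. The algorithms and proofs below use these *normalized units*, in which $\theta=s_2=1$, $\mu=1/\kappa$ and $c=\hat c$. The only exception is Corollary 1.

## 4. Staggered Relaxation Algorithms

### 4.1. Periodic Relaxation under Partial-Decision Information

Each period has three phases. In the first, short steps make every local residual $G_i$ close to $F(x)/N$, where $x$ is the average estimate. In the second, the color classes take turns visiting $y=x-\frac12F(x)$ and returning. In the third, one long step collects what they found.

There are two versions of the first phase:

- **(a)** $r_1,\dots,r_q$ are given by Lemma 2, and $\ell=\lceil2\log_2c\rceil$;
- **(b)** $r_1,\dots,r_q$ are the $q=N-1$ positive eigenvalues of $L$, and $\ell=2$.

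---

**Algorithm 1** One period of staggered relaxation for (2).

**Parameters:** Let $\lambda=c^{-1/4}$ and $b=\mathrm{col}(N-1,-1,\dots,-1)$. Let $\psi$ solve $L\psi=b$, $\mathbf 1^\top\psi=0$. Set

$$\beta_{i,1}=1-\frac{Ncd_i}2,\qquad \beta_{i,3}=-\frac{\lambda Nd_i}{2b_i},\qquad \beta_{i,2}=\frac1{\beta_{i,1}\beta_{i,3}}.$$

**Settling:** Perform $\ell$ sweeps of $q$ iterations. In iteration $j$ of a sweep, all players use $\alpha_i=1/(cr_j)$.

**Probing:** For each color class in turn, perform three iterations $j=1,2,3$. Members of the class use $\alpha_i=(1-\beta_{i,j})/(cd_i)$, and all other players use $\alpha_i=0$.

**Leap:** Perform one iteration with $\alpha_i=N/2+\psi_i/\lambda$.

---

The period is $p=\ell q+3\chi+1$. The schedule depends only on the graph, $c$ and $\theta$.

In this subsection, $X\lesssim Y$ means $X\le CY$ for an *admissible factor* $C$. In version (a) this is a fixed absolute power of $N\nu$. In version (b) it is a number depending only on the weighted graph. We write $\mathcal O(Y)$ for a vector of norm $\lesssim Y$. We say that $\lambda$ is *small* if $1/\lambda$ exceeds a suitable admissible factor.

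At the start of a period, write

$$\mathbf x=\mathbf 1\otimes x+\mathbf u,\qquad \sum_i\mathbf u_i=0,\qquad f=F(x),\qquad m=\|f\|+\lambda\|\mathbf u\|.$$

The next two lemmas use only the Lipschitz continuity of $F$.

**Lemma 3.** *For small $\lambda$, the state $\mathbf x^s$ after settling satisfies*

$$\mathbf x^s=\mathbf 1\otimes x+\mathcal O(\lambda^2m),\qquad G(\mathbf x^s)=\mathbf 1\otimes f/N+\mathcal O(\lambda^2m).$$

**Proof.** Let $\Pi$ be the orthogonal projector onto the consensus subspace, and let $\Pi^\perp=I-\Pi$. Put $M=\|f\|+\|\mathbf u\|\le m/\lambda$. Initially, $\|\mathbf F(\mathbf x)\|\le M$ and $\|G(\mathbf x)\|\le2c\nu M$.

Within one sweep, the successive residuals $g_0,\dots,g_q$ obey

$$g_j=(I-\mathbf L/r_j)g_{j-1}+\rho_j,\qquad \|\rho_j\|\le\|g_{j-1}\|/c.$$

Products of consecutive matrices $I-\mathbf L/r_j$ have norm at most $\Gamma$, where $\Gamma=q^3$ in (a) and $\Gamma=\nu^N$ in (b). As $c\ge2q\Gamma$, variation of constants gives $\max_j\|g_j\|\le2\Gamma\|g_0\|$. Put $\delta=2q\Gamma^2/c\lesssim1/c$. Then the path traversed in the sweep has length at most $\delta\|g_0\|$, and

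$$\Big\|g_q-\prod_j(I-\mathbf L/r_j)\,g_0\Big\|\le\delta\|g_0\|. \tag{4}$$

Let $G^{(t)}$ be the residual after $t$ sweeps, and put

$$A_t=\|\Pi^\perp G^{(t)}\|,\qquad H=M+\delta\sum_{t<\ell}\|G^{(t)}\|.$$

By the bound on path length, $\|\Pi G\|=\|\Pi\mathbf F\|\le\|\mathbf F\|\le H$ throughout the phase. Hence (4) gives $A_{t+1}\le\vartheta A_t+\delta H$, with $\vartheta=1/2$ in (a) and $\vartheta=\delta\le1/2$ in (b). Thus $A_t\le\vartheta^tA_0+2\delta H$, and

$$H\le M+2\delta A_0+2\delta\ell H.$$

Since $\ell\lesssim1/\lambda$, we have $2\delta\ell\le1/2$ for small $\lambda$. Also $\delta A_0\lesssim M$, so $H\lesssim M$. In both versions $\vartheta^\ell\lesssim c^{-2}$, and therefore $A_\ell\lesssim M/c$.

Each iteration moves $\Pi\mathbf x$ by at most $H/c$. At the end, $c\|\Pi^\perp\mathbf x^s\|\le\|c\mathbf L\mathbf x^s\|\le A_\ell+H$. Consequently,

$$\|\mathbf x^s-\mathbf 1\otimes x\|\lesssim\ell M/c\lesssim\lambda^3M\le\lambda^2m.$$

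The second claim follows from the bound on $A_\ell$, because $\Pi G=\Pi\mathbf F$ and $\Pi\mathbf F(\mathbf 1\otimes x)=\mathbf 1\otimes f/N$. $\square$

**Lemma 4.** *Let $y=x-f/2$. For small $\lambda$, the average $x^+$ and disagreement $\mathbf u^+$ at the end of the period satisfy*

$$x^+=x-\tfrac12F(y)+\mathcal O(\lambda m),\qquad \lambda\|\mathbf u^+\|\lesssim\|f\|+\lambda m.$$

**Proof.** Put $e_i=E_i(F(y)-f)$, so that $\|e_i\|\le m/2$. Let $\mathbf z$ be the state after probing. We first show that

$$c(\mathbf z_i-\mathbf x_i^s)=\frac{\lambda N}{2b_i}e_i+\mathcal O(\lambda^2m). \tag{5}$$

For small $\lambda$, (5) implies $c\|\mathbf z_i-\mathbf x^s_i\|\le\lambda Nm$. We argue by induction over the classes and use only this last bound for earlier classes. The hidden factors therefore do not grow during the induction.

Let $z_0=\mathbf x_i^s,z_1,z_2,z_3$ be the successive vectors of player $i$ during its turn, and let $g$ be its residual at the start of that turn. Lemma 3 and the induction hypothesis give $g=f/N+\mathcal O(\lambda m)$.

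The neighbors of $i$ do not move during the turn. Its residual at $z_j$ is thus $v_j+\varphi_j$, where

$$v_j=g+cd_i(z_j-z_0),\qquad \varphi_j=E_i(F(z_j)-F(z_0)).$$

The update becomes $v_j=\beta_{i,j}v_{j-1}-(1-\beta_{i,j})\varphi_{j-1}$. Since $\varphi_0=0$ and $\beta_{i,1}\beta_{i,2}\beta_{i,3}=1$, we obtain the exact identities

$$v_2=\frac g{\beta_{i,3}}-(1-\beta_{i,2})\varphi_1,\qquad v_3=g-\beta_{i,3}(1-\beta_{i,2})\varphi_1-(1-\beta_{i,3})\varphi_2. \tag{6}$$

The first step size is $N/2$. Hence $z_1=y+\mathcal O(\lambda m)$ and $\varphi_1=e_i+\mathcal O(\lambda m)$. Moreover, $\lambda\lesssim|\beta_{i,3}|\lesssim\lambda$ and $|\beta_{i,1}|\ge c/4$, so $|\beta_{i,2}|\lesssim\lambda^3$. The first identity in (6) yields

$$\|\varphi_2\|\le\|z_2-z_0\|\lesssim m/(c\lambda)=\lambda^3m.$$

The second then gives $cd_i(z_3-z_0)=-\beta_{i,3}e_i+\mathcal O(\lambda^2m)$, which is (5).

By (5) and Lemma 3, $\mathbf z=\mathbf 1\otimes x+\mathcal O(\lambda^2m)$ and

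$$G(\mathbf z)=\mathbf 1\otimes f/N+\frac{\lambda N}2\,\mathbf L\,\mathrm{col}(e_i/b_i)+\mathcal O(\lambda^2m). \tag{7}$$

The vector $\alpha$ of leap sizes satisfies $\mathbf 1^\top\alpha=N^2/2$, $L\alpha=b/\lambda$ and $\|\alpha\|\lesssim1/\lambda$. The leap therefore subtracts from the average the vector

$$\frac1N\sum_i\alpha_iG_i(\mathbf z)=\frac f2+\frac12\sum_ie_i+\mathcal O(\lambda m)=\frac12F(y)+\mathcal O(\lambda m).$$

This proves the first claim. The second follows from (7) and $\|\mathbf u^+\|\le\|\mathbf z-\mathbf 1\otimes x\|+\|\alpha\|\,\|G(\mathbf z)\|$. $\square$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are an absolute constant $C_0$ and a constant $C_{\mathcal G}$, depending only on the weighted graph, with the following property. Let $\hat c\ge(N\nu\kappa)^{C_0}$ in version (a), or $\hat c\ge C_{\mathcal G}\kappa^4$ in version (b). Then, from every initial state, Algorithm 1 satisfies*

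$$\|\mathbf x_{tp}-\mathbf x^*\|\le\hat c\Big(1-\frac1{144\kappa}\Big)^t\|\mathbf x_0-\mathbf x^*\|,\qquad t\ge0,$$

*and the whole sequence converges to $\mathbf x^*$. Relative error $\varepsilon$ is reached in $O(p\kappa\log(\hat c/\varepsilon))$ iterations, where*

$$p=O(\chi+\sqrt\nu\log\hat c)\ \text{ in (a)},\qquad p<5N\ \text{ in (b)}.$$

*The same holds for any $\theta$-Lipschitz map $F$ with a zero $x^*$ satisfying (1) for some $\mu\in(0,\theta]$.*

**Proof.** Let $X_t=\|x-x^*\|$ and $Y_t=\lambda\|\mathbf u\|$ after $t$ periods. Since $\|f\|\le X_t$, Lemmas 1 and 4 give an admissible factor $C\ge1$ such that

$$X_{t+1}\le(1-\mu/72)X_t+C\lambda(X_t+Y_t),\qquad Y_{t+1}\le CX_t+C\lambda(X_t+Y_t).$$

Put $w=\mu/(288C)$ and $V_t=X_t+wY_t$. For suitable $C_0$ and $C_{\mathcal G}$, the gain condition makes $\lambda$ small and ensures $4C\lambda\le w$. Then

$$V_{t+1}\le(1-\mu/96)X_t+\tfrac w2(X_t+Y_t)\le(1-\mu/144)V_t.$$

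Also $V_0\le2\|\mathbf x_0-\mathbf x^*\|$ and $\|\mathbf x_{tp}-\mathbf x^*\|\le\sqrt NX_t+Y_t/\lambda\le\lambda^{-2}V_t$. Since $2\lambda^{-2}\le c$, the estimate follows. Each of the $p$ steps is a Lipschitz map fixing $\mathbf x^*$, so the intermediate iterates converge as well. $\square$

**Remark 1.** Probing changes each stored vector by only $\mathcal O(\lambda m/c)$, and the leap magnifies this change. The consensus error thus supplies the memory that an extragradient step needs. The analysis assumes exact arithmetic and a common clock.

Constraints can be absorbed by a proximal augmented Lagrangian, as in [15]. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. The *variational generalized Nash equilibrium* (v-GNE) is the unique $x^\circ\in K$ with $\langle F(x^\circ),x-x^\circ\rangle\ge0$ for all $x\in K$ [16]. Assign the block $(x_i,w_i)$ to player $i$, and define

$$\Phi(x,w)=\mathrm{col}\big(F(x)+\theta v,\ \theta(w-v)\big),\qquad v=x+w-P_K(x+w).$$

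**Corollary 1.** *Suppose Assumptions 1 and 2 hold and each player $i$ can evaluate $E_iP_K$. Then Theorem 1 applies to $\Phi$, with $(\theta,\kappa)$ replaced by $(3\theta,36\kappa)$, and the decision estimates converge to the v-GNE.*

**Proof.** The map $\Phi$ is $3\theta$-Lipschitz and vanishes at $(x^\circ,-F(x^\circ)/\theta)$. Let $\delta$ denote differences from this point. Firm nonexpansiveness of $P_K$ gives $\langle\delta v,\delta x+\delta w-\delta v\rangle\ge0$. Hence

$$\langle\Phi,(\delta x,\delta w)\rangle\ge\mu\|\delta x\|^2+\theta\|\delta w-\delta v\|^2.$$

The two components of $\Phi$ sum to $\delta F+\theta\,\delta w$. Therefore $\|\delta x\|^2+\|\delta w\|^2\le3\|\delta x\|^2+4\|\Phi\|^2/\theta^2$. So (1) holds with constants $3\theta$ and $\mu/12$. $\square$

If $K$ is a product of local sets, each player needs only its own set. For shared constraints, the projection requires that the players know them.

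### 4.2. Random Relaxation under Full-Decision Information

Iteration (3) has no consensus error in which to store information. We use instead the symmetry of each player's own Hessian. A vector in $\mathbb R^N$ is identified with the block-diagonal matrix that multiplies block $i$ by its $i$-th entry.

---

**Algorithm 2** Random relaxation for (3).

**Parameters:** $h=1/(512N)$ and $\sigma=4h\sqrt{2N-1}$.

**Update:** Independently for each block of three iterations, draw the three step vectors from a shared random source as follows.

- With probability $1/4$, use $(4h\mathbf 1,0,0)$.
- With probability $1/2$, use $(\sigma\xi,-\sigma\xi,0)$. Here $\xi$ consists of the first $N$ entries of a uniformly shuffled list of $N$ entries $+1$ and $N$ entries $-1$.
- With probability $h^2/4$, use $(\epsilon_1\mathbf 1,\epsilon_2\zeta,\epsilon_3\zeta)$. Here $\epsilon_1,\epsilon_2,\zeta_1,\dots,\zeta_N$ are independent uniform signs, and $\epsilon_3=-\epsilon_1\epsilon_2$.
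- Otherwise, use $(0,0,0)$.

---

The second case damps rotation, but it also changes the metric in which the game contracts. The third case corrects the resulting mismatch exactly in expectation. It is rare enough that its variance does not cancel the damping.

**Lemma 5.** *Let $F(x)=B(x-x^*)$, where $\|B\|\le1$, $S=(B+B^\top)/2\succeq0$, and $\Delta=\sum_iE_iBE_i$ is symmetric. Put $P=(I+\Delta/32)^{-1}$. One block of Algorithm 2 maps the error $e=x-x^*$ to an error $e^+$ with*

$$\mathbb E\|e^+\|_P^2\le\|e\|_P^2-h\langle e,Be\rangle-\tfrac12h^2\|Be\|^2.$$

**Proof.** We have $\Delta=\sum_iE_iSE_i$, so $0\preceq\Delta\preceq I$ and $\frac{32}{33}I\preceq P\preceq I$. Write $e^+=e-RBe$. In the first three cases, multiplying out the steps shows that $R$ equals, respectively,

$$4hI,\qquad \sigma^2\xi B\xi,\qquad \epsilon_1(I+\zeta B\zeta)+(\epsilon_2+\epsilon_3)\zeta(I+B)-\zeta B\zeta B.$$

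For $i\ne j$ we have $\mathbb E\,\xi_i\xi_j=-1/(2N-1)$. Thus $\mathbb E\,\xi B\xi=(2N\Delta-B)/(2N-1)$, while $\mathbb E\,\zeta B\zeta=\Delta$. Since $16Nh=1/32$,

$$\mathbb ER=hI+8h^2(2N\Delta-B)-\tfrac14h^2\Delta B=P^{-1}(hI-8h^2B). \tag{8}$$

The random variables $1,\epsilon_1,\epsilon_2,\epsilon_3$ are orthonormal. In the third case, the conditional mean of $\|Rv\|^2$ is therefore at most $(4+4+4+1)\|v\|^2$. Using $\sigma^2\le h/16$, we get

$$\mathbb E\|Rv\|_P^2\le\big(4+\tfrac1{512}+\tfrac{13}4\big)h^2\|v\|^2\le\tfrac{15}2h^2\|v\|^2. \tag{9}$$

Finally, $B^\top=2S-B$ and $S^2\preceq S$ give

$$\langle e,B^2e\rangle=2\langle Se,Be\rangle-\|Be\|^2\le2\langle e,Be\rangle-\tfrac12\|Be\|^2.$$

Together with (8) and (9), this yields

$$\begin{aligned}\mathbb E\|e^+\|_P^2&\le\|e\|_P^2-2h\langle e,Be\rangle+16h^2\langle e,B^2e\rangle+\tfrac{15}2h^2\|Be\|^2\\&\le\|e\|_P^2-(2h-32h^2)\langle e,Be\rangle-\tfrac12h^2\|Be\|^2.\end{aligned}$$

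The claim follows because $32h\le1$. $\square$

**Theorem 2.** *(i) In every quadratic game satisfying Assumption 1, Algorithm 2 gives*

$$\mathbb E\|x_{3t}-x^*\|^2\le\frac{33}{32}\Big(1-\frac1{512N\kappa}\Big)^t\|x_0-x^*\|^2.$$

*(ii) Almost every sequence of normalized steps has the following property, simultaneously for all $N$-player games of all dimensions. Suppose Assumption 1 holds and $F(x)=B(x-x^*)+O(\|x-x^*\|^2)$ near $x^*$. Then there is a constant $C$ such that*

$$\|x_k-x^*\|\le C\,e^{-k/(5000N\kappa)}\|x_0-x^*\|$$

*for all $x_0$ in a neighborhood of $x^*$. The constant and the neighborhood depend on the game and the sequence. For quadratic games the neighborhood is $\mathbb R^n$.*

**Proof.** In both parts, $\|B\|\le1$ and $S\succeq\mu I$. The diagonal blocks of $B$ are Hessians, hence symmetric. Part (i) follows from Lemma 5 and $\langle e,Be\rangle\ge\mu\|e\|_P^2$.

For (ii), fix the dimensions $n_i$ and a rational $\mu'\in(0,1)$. Within the space of matrices with symmetric diagonal blocks, the set $\mathcal K=\{B:\|B\|\le1,\ S\succeq\mu'I\}$ is a convex body. Let $M_{s,t}(B)$ be the linear error map from iteration $3s$ to iteration $3t$. Its squared Frobenius norm $\phi_{s,t}$ is a nonnegative polynomial in $B$ of degree at most $6t$.

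Markov's inequality [17] states that $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$ for a polynomial $g$ of degree at most $d$. Apply it on segments from a maximizer $B_0\in\mathcal K$ of $\phi_{s,t}$. It shows that $\phi_{s,t}$ is at least half its maximum on $B_0+(\mathcal K-B_0)/(144t^2)$. The maximum is therefore at most $2(144t^2)^{n^2}$ times the average over $\mathcal K$. By Lemma 5,

$$\mathbb E\sum_{0\le s<t}t^{-2n^2-3}(1-h\mu')^{-(t-s)}\max_{\mathcal K}\phi_{s,t}<\infty.$$

Almost surely, this sum is finite for all of the countably many choices of $(n_i)$ and $\mu'$. Fix such a sequence of steps.

Given a game, choose a rational $\mu'\in(3\mu/4,\mu)$, and put $\varrho=e^{-h\mu/3}$ and $a=n^2+2$. Using $1+t\le(1+s)(1+t-s)$ and $e^{-h\mu'/2}<\varrho$, we find $C_1\ge1$ with

$$\|M_{s,t}(B)\|\le C_1(1+s)^a\varrho^{t-s},\qquad 0\le s\le t.$$

For quadratic games this proves the claim. In general, $e_t=x_{3t}-x^*$ satisfies $\|e_{t+1}-M_{t,t+1}e_t\|\le C_2\|e_t\|^2$ near zero. Suppose $\|e_s\|\le2C_1\varrho^s\|e_0\|$ for all $s<t$. Variation of constants gives

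$$\|e_t\|\le C_1\varrho^t\|e_0\|\Big(1+4C_1^2C_2\|e_0\|\sum_{s\ge0}(2+s)^a\varrho^{s-1}\Big).$$

For small $\|e_0\|$ the last factor is at most $2$, which closes the induction. A single iteration at most doubles the error, and $\varrho^{1/3}=e^{-1/(4608N\kappa)}$. This proves (ii). $\square$

## 5. Lower Bounds

We first show that the relaxation parameters must depend on the player.

**Theorem 3.** *Suppose Assumption 2 holds, $\hat c\ge\kappa\ge8\sqrt N$, and $\tau_i>0$ are arbitrary. There are a quadratic game satisfying Assumption 1 and a state $\mathbf x_0\ne\mathbf x^*$ such that every shared real schedule in (2), even one chosen adaptively, gives*

$$\|\mathbf x_k-\mathbf x^*\|^2\ge\tfrac12(1-16N/\kappa^2)^k\|\mathbf x_0-\mathbf x^*\|^2.$$

*In the same game, (3) with $\alpha_{i,k}$ independent of $i$ gives $\|x_k-x^*\|^2\ge(1-\kappa^{-2})^k\|x_0-x^*\|^2$.*

**Proof.** Take $n_i=2$. Pair the second coordinate of player $i$ with the first coordinate of player $i+1$, cyclically, and let $Q$ rotate each pair by a right angle. Put $F(x)=Bx$ with $B=\mu I+\sqrt{1-\mu^2}\,Q$. The diagonal blocks of $B$ equal $\mu I$, so $F$ is a pseudo-gradient. The matrix $B$ is orthogonal, and its eigenvalues have real part $\mu$. The last claim follows from $1-2\alpha\mu+\alpha^2\ge1-\mu^2$.

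For (2), let $\omega_i$ be proportional to $1/\tau_i$ with $\sum_i\omega_i=1$, and let $W=\mathrm{diag}(\omega_iI_n)$. Each step multiplies the state by $I-\gamma_kW^{-1}(\mathbf F+c\mathbf L)$ for some real $\gamma_k$.

For $t\in[0,1]$, consider an eigenpair $(t\mathbf F+c\mathbf L)\mathbf v=zW\mathbf v$ with $|z|\le2$. Write $\mathbf v=\mathbf 1\otimes x+\mathbf u$ with $\sum_i\omega_i\mathbf u_i=0$. Summing the blocks gives

$$tBx+t\sum_iE_iB\mathbf u_i=zx. \tag{10}$$

The blocks of $\mathbf F\mathbf v$ are mutually orthogonal, so (10) gives $\|t\mathbf F\mathbf v\|=|z|\|x\|$. Also $\|\mathbf u\|\le\sqrt N\|\Pi^\perp\mathbf u\|$, because $\|I-\mathbf 1\omega^\top\|=\sqrt N\|\omega\|\le\sqrt N$. Therefore

$$\frac c{\sqrt N}\|\mathbf u\|\le\|c\mathbf L\mathbf u\|\le2|z|\|x\|+2\|\mathbf u\|.$$

It follows that $\|\mathbf u\|\le\delta|z|\|x\|$, where $\delta=8\sqrt N/(3\kappa)\le1/3$. In particular, $x\ne0$. By (10) and the normality of $B$, the number $z$ lies within $\delta|z|$ of an eigenvalue of $tB$. Hence $|z|\le3/2$.

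No eigenvalue can thus cross the circle $|z|=2$ as $t$ varies. Since $0$ is an eigenvalue at $t=0$, there is an eigenvalue $z$ inside this circle at $t=1$. It satisfies $|z|\ge3/4$ and

$$|\mathrm{Re}\,z|\le\mu+\delta|z|\le4\sqrt N|z|/\kappa.$$

So $|1-\gamma z|^2\ge1-16N/\kappa^2$ for every real $\gamma$. Take a unit left eigenvector of $W^{-1}(\mathbf F+c\mathbf L)$ for $z$, and let $\mathbf x_0$ be the longer of its real and imaginary parts. Their pairing has modulus at least $\|\mathbf x_0\|/\sqrt2$, and step $k$ multiplies it by $1-\gamma_kz$. $\square$

The next bound adapts the chain constructions of [11,18] to games. In a *span method*, each player stores any number of vectors in $\mathbb R^n$, all initially zero. In one round, player $i$ may form linear combinations of its own vectors, its neighbors' vectors, and $E_iF(v)$ for its own vectors $v$. Iteration (2) started at zero is a span method.

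**Theorem 4.** *Suppose Assumption 2 holds, $\kappa>1$ and $k\ge1$. There is a quadratic game satisfying Assumption 1, with $x^*\neq0$ and dimension depending on $k$, in which every vector $v$ held by a span method after $k$ rounds satisfies*

$$\|v-x^*\|\ge2^{-1/2}\exp\Big(-\frac{\lceil k/D\rceil}{\kappa-1}\Big)\|x^*\|.$$

*The bound with $D=1$ holds for (3) started at zero.*

**Proof.** Put $s=\lceil k/D\rceil$, $\omega=1-\mu$ and $r=\exp(-\operatorname{arsinh}(\mu/\omega))\ge e^{-1/(\kappa-1)}$. Two players at distance $D$ own the odd and the even coordinates of $y\in\mathbb R^{2s}$, respectively. Define the corresponding entries of $F$ by

$$\mu y_j+\tfrac\omega2(y_{j+1}-y_{j-1}),\qquad y_0:=1,\quad y_{2s+1}:=ry_{2s}.$$

All other players have cost $\mu\|x_i\|^2/2$. This defines a $\mu$-strongly monotone quadratic game. The absolute row and column sums of its Jacobian are at most $1$, so $F$ is $1$-Lipschitz. Its equilibrium has $y_j^*=r^j$.

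For $j\ge2$, coordinate $j$ can first become nonzero only at its owner, and only after that owner holds a nonzero coordinate $j-1$. This information must travel distance $D$. By induction, coordinate $j$ vanishes everywhere before round $1+(j-1)D$. After $k$ rounds, all coordinates $j>s$ therefore vanish, and

$$\frac{\|v-x^*\|^2}{\|x^*\|^2}\ge\frac{r^{2s}}{1+r^{2s}}\ge\frac{r^{2s}}2.$$

In (3), the support grows by at most one coordinate per iteration, which gives the last claim. $\square$

**Remark 2.** Paths, cycles and square grids with unit weights have $\chi\le3$ and $\nu=O(D^2)$. With $\hat c=(N\nu\kappa)^{C_0}$ and $\varepsilon\le1/\hat c$, version (a) of Algorithm 1 takes $O(\kappa D\log(N\kappa)\log(1/\varepsilon))$ rounds on these graphs. By Theorem 4, this is within a factor $O(\log(N\kappa))$ of the best dimension-free bound for span methods with unlimited storage.

## 6. Conclusions

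For unconstrained strongly monotone games on a fixed graph with a large consensus gain, shared relaxation parameters need order $\kappa^2$ iterations per digit of accuracy. Periodic player-dependent parameters achieve the optimal order $\kappa$ with the same local update. For a fixed number of players, random player-dependent steps achieve the same order for ordinary gradient play in quadratic games.

These are complexity results. The constants are conservative, and no numerical advantage is claimed. It remains open whether moderate gains suffice in Theorem 1 and whether that theorem extends to the projected iteration with private coupling constraints. It is also open whether the factor $N$ in Theorem 2 is necessary, and whether its rate can hold globally for nonlinear games.
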